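\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\omega^{\mathrm{conv}}}
\newcommand{\oi}{\omega^{\mathrm{ind}}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Averaging Approximate Fixed Points on Hadamard Manifolds:\\ Sharp Logarithmic Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
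This paper asks whether an average of $\eps$-approximate fixed points of a nonexpansive mapping on a Hadamard manifold is again an approximate fixed point. In Hilbert space, the average has residual $O(\sqrt{\eps})$. We show that variable curvature makes the dependence logarithmic. For sets of bounded diameter in Hadamard manifolds with a given negative lower curvature bound, the worst residual is of exact order $(\log(1/\eps))^{-1/2}$ on the convex hull and of exact order $(\log(1/\eps))^{-2}$ at inductive means. The upper bounds are independent of the dimension, and the lower bounds hold in dimension three. We also prove that a Hadamard manifold of dimension at least three admits a power bound on convex hulls if and only if its curvature is constant. As an application, the averaged output of the Riemannian stochastic fixed point optimization algorithm of Iiduka and Sakai is asymptotically feasible, with worst-case residual of exact order $(\log n)^{-2}$ after $n$ iterations.

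\medskip
\noindent{\bf Keywords:} approximate fixed point, convex hull, Hadamard manifold, inductive mean, monotone vector field, nonexpansive mapping

\noindent{\bf Mathematics Subject Classification:} 47H09, 53C21, 65K05, 90C25

\section{Introduction}

Convergence rates in convex optimization are often stated for an average of the iterates. On a Hadamard manifold, a convenient average is Sturm's {\em inductive mean} $\bar x_n$ \cite{sturm,zs}, which is updated by moving the fraction $1/n$ of the way toward the newest iterate. It satisfies Jensen's inequality, so bounds on a convex objective pass from the iterates to $\bar x_n$.

Iiduka and Sakai \cite{is} used this average to minimize a convex function over fixed point sets. They proved polynomial rates for the objective value at $\bar x_n$ and for the mean of the squared residuals $\dd(x_k,T(x_k))^2$. These guarantees concern different points, and the residual is not a convex function. It is therefore natural to ask whether $\bar x_n$ itself is nearly feasible, and at what rate.

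In linear spaces the answer is classical. Convex combinations of $\eps$-approximate fixed points in a bounded subset of a Hilbert space have residual $O(\sqrt\eps)$ \cite{zar}. Bruck \cite{bruck} obtained a uniform modulus in uniformly convex Banach spaces, which is a basic tool of nonlinear ergodic theory, and Freund and Kohlenbach \cite{fk} gave it in explicit form. Bruck's argument approximates any convex combination by one with a bounded number of terms.

In nonpositive curvature, the Hilbert space argument works along a single geodesic (see, e.g., \cite[Section 4]{dp}). An inductive mean, however, is built from an unbounded number of geodesics, and that argument loses a square root at each of them. Convex hulls are also known to behave differently from their linear counterparts. Lytchak and Petrunin \cite{lp} showed that, for generic metrics in dimension at least three, the hull of three points need not be closed. Goodwin \cite{goodwin} found a finite subset of a Hadamard space with noncompact closed hull. We know of no earlier bound, uniform in the number of points, for the residual of inductive means or on convex hulls in Hadamard manifolds of variable curvature.

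The first contribution of this paper is to determine the optimal bounds (Theorems \ref{thm:hull} and \ref{thm:ind}). They are shown in the last two rows of Table \ref{tab}. The upper bounds use only a lower bound on the curvature and a bound on the diameter, which are the geometric hypotheses of \cite{is}.

\begin{table}[ht]
\centering
\caption{Worst residual of an average of $\eps$-approximate fixed points}\label{tab}
\begin{tabular}{lcc}
\toprule
 & constant curvature & curvature in $[\kappa,0]$, $\kappa<0$\\
\midrule
Karcher mean & $O(\sqrt\eps)$ & $O(\sqrt\eps)$\\
inductive mean & $O(\sqrt\eps)$ & $\Theta\big((\log(1/\eps))^{-2}\big)$\\
point of the convex hull & $O(\sqrt\eps)$ & $\Theta\big((\log(1/\eps))^{-1/2}\big)$\\
\bottomrule
\end{tabular}
\end{table}

The second contribution is a rigidity theorem (Theorem \ref{thm:rigid}). A logarithmic loss on convex hulls occurs in {\em every} Hadamard manifold of dimension at least three whose curvature is not constant. Examples are products of Poincar\'e disks and the manifolds of positive definite matrices of order at least two.

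The third contribution answers the question about the algorithm of \cite{is} (Theorem \ref{thm:alg}). For nonexpansive constraint mappings, the expected residual of $\bar x_n$ is $O((\log n)^{-2})$. This order is attained even without noise, in instances where every iterate has residual $O((\log n)^2/n)$. Returning the Karcher mean instead restores a polynomial rate.

\section{Mathematical Preliminaries}

\subsection{Hadamard manifolds}

A Hadamard manifold $M$ is a complete, simply connected, smooth Riemannian manifold of nonpositive sectional curvature. We write $\dd$ for its distance, $B(x,R)$ for a closed ball, and $\log_x:=\exp_x^{-1}$. For $\kappa\le0$, let $\mathcal M_\kappa$ be the class of Hadamard manifolds with sectional curvature in $[\kappa,0]$. We use the following standard facts \cite{sakai,sturm}.

\begin{enumerate}
\item[(F1)] The mapping $\log_x$ and the metric projection $P_C$ onto a nonempty closed convex set are $1$-Lipschitz. The function $s\mapsto\dd(\gamma_1(s),\gamma_2(s))$ is convex for any two geodesics.
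\item[(F2)] Let $\mathcal H$ be the Hessian of $\frac12\dd(\cdot,x)^2$ at $y$. The covariant derivative of $y\mapsto\log_yx$ is $-\mathcal H$. Moreover, $\mathcal H\succeq \mathrm{Id}$ and $\mathcal H\log_yx=\log_yx$. If $M\in\mathcal M_{-K}$, then $\mathcal H\preceq(1+K\dd(x,y)^2/3)\,\mathrm{Id}$.
\end{enumerate}
The last bound is Hessian comparison combined with $s\coth s\le1+s^2/3$.

\subsection{Convex hulls and means}

We denote by $\conv A$ the smallest geodesically convex set containing $A$. If $A$ has diameter at most $D$, then $\conv A\subset B(a,D)$ for every $a\in A$. The {\em inductive means} of $x_1,x_2,\ldots$ are
\[
\bar x_1:=x_1,\qquad \bar x_k:=\exp_{\bar x_{k-1}}\Big(\frac1k\log_{\bar x_{k-1}}x_k\Big).
\]
By (F1) and induction, any two sequences satisfy
\begin{equation}\label{lip}
\dd(\bar x_n,\bar y_n)\le\frac1n\sum_{k=1}^n\dd(x_k,y_k).
\end{equation}
The {\em Karcher mean} $b_n$ is the minimizer of $\sum_{k=1}^n\dd(\cdot,x_k)^2$. Both means satisfy Jensen's inequality for convex functions \cite{sturm}.

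\subsection{Nonexpansivity and monotonicity}

A mapping $T\colon M\to M$ is {\em nonexpansive} if it is $1$-Lipschitz. Its {\em residual} $r_T(x):=\dd(x,T(x))$ is then $2$-Lipschitz. A vector field $V$ on a convex set is {\em monotone} if $\langle V(\gamma),\dot\gamma\rangle$ is nondecreasing along every geodesic, or equivalently,
\[
\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\le0\quad\text{for all }x,y.
\]
If $T$ is nonexpansive, then
\begin{equation}\label{field}
V(x):=-\log_xT(x)
\end{equation}
is locally Lipschitz and monotone \cite{nemeth}. Indeed, the convex function $s\mapsto\dd(\exp_x(-sV(x)),\exp_y(-sV(y)))$ is no larger at $1$ than at $0$, so its derivative at $0$ is nonpositive.

\section{Averages of Approximate Fixed Points}

We study the following problem.

\begin{problem}\label{prob}
Fix $D>0$. Call $(T,A)$ {\em $\eps$-admissible} if $T\colon M\to M$ is nonexpansive, $A\subset M$ is nonempty with diameter at most $D$, and $r_T\le\eps$ on $A$. Determine the behavior, as $\eps\to0$, of
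\begin{align*}
\oc_M(\eps)&:=\sup\{r_T(z)\colon (T,A)\text{ is $\eps$-admissible},\ z\in\conv A\},\\
\oi_M(\eps)&:=\sup\{r_T(\bar x_n)\colon (T,A)\text{ is $\eps$-admissible},\ n\ge1,\ x_1,\ldots,x_n\in A\}.
\end{align*}
\end{problem}

Clearly $\oi_M\le\oc_M$. The next proposition records the cases covered by the Hilbert space argument, and we claim no novelty for it. All remaining proofs are in the Supplementary Material.

\begin{prop}\label{prop:easy}
Let $M$ be a Hadamard manifold.
\begin{enumerate}
\item[{\em (i)}] If $\dim M\le2$ or $M$ has constant curvature, then $\oc_M(\eps)\le\sqrt{2D\eps+\eps^2}$.
\item[{\em (ii)}] If $T$ is nonexpansive and $\{x_1,\ldots,x_n\}$ has diameter at most $D$, then
\[
r_T(b_n)^2\le\frac1n\sum_{k=1}^n\big(2Dr_T(x_k)+r_T(x_k)^2\big).
\]
\end{enumerate}
\end{prop}

The framework of \cite{is} also allows quasinonexpansive mappings, which are only required not to increase distances to fixed points. For these, no modulus exists.

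\begin{example}[Quasinonexpansive mappings]
Let $T(x):=\theta(x)x$ on $\mathbb R$, where $\theta\colon\mathbb R\to[0,1)$ is continuous, $\theta(1)=\theta(3)=1-\eps/3$, and $\theta(2)=0$. Then $T$ is quasinonexpansive and $r_T(1),r_T(3)\le\eps$, whereas $r_T(2)=2$.
\end{example}

\section{The Fixed Point Optimization Algorithm and Its Output}

Algorithm 1 of \cite{is} minimizes $f$ over $\prod_i\mathrm{Fix}(T^i)$ in a product $\prod_iM^i$ of Hadamard manifolds. Both means are computed factor by factor, so we fix one factor and drop its index. The update is
\begin{equation}\label{alg}
x_{k+1}:=P_CS_\alpha\big(\exp_{x_k}(\alpha_k\mathsf d_k)\big),\qquad
S_\alpha(x):=\exp_x\big((1-\alpha)\log_xT(x)\big).
\end{equation}
Here $\alpha\in(0,1)$, the set $C\supset\mathrm{Fix}(T)$ is closed and convex, and $\mathsf d_k$ is an adaptively scaled momentum direction formed from stochastic subgradients. Our upper bound needs only the following properties.

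\begin{assum}\label{assum}
The manifold belongs to $\mathcal M_\kappa$, the mapping $T$ is nonexpansive, and the random points $x_1,x_2,\ldots$ lie in a set $C$ of diameter at most $D$ that contains a fixed point of $T$. For some $\eta>0$,
\begin{equation}\label{meanres}
\mathbb E\Big[\frac1n\sum_{k=1}^nr_T(x_k)^2\Big]=O(n^{-\eta}).
\end{equation}
\end{assum}

Under the standing assumptions of \cite{is}, its Corollary 5.1 gives \eqref{meanres} for nonexpansive mappings, step-sizes $\alpha_k=k^{-\eta}$ with $\eta\in[1/2,1)$, and summable momentum parameters. The accompanying objective bound is $\mathbb E[f(\bar x_n)-f_\star]\le O(n^{\eta-1})$. Its proof uses $\bar x_n$ only through Jensen's inequality, so it applies equally to $b_n$.

\section{Sharp Residual Analyses}

\subsection{Convex hulls}

We begin with the optimal form of Bruck's theorem for the class $\mathcal M_\kappa$.

\begin{theorem}\label{thm:hull}
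Let $\kappa<0$ and $D>0$.
\begin{enumerate}
\item[{\em (i)}] There is $C_*$, depending only on $\kappa D^2$, such that
\[
\oc_M(\eps)\le\frac{C_*D}{\sqrt{\log(D/\eps)}}\qquad(M\in\mathcal M_\kappa,\ 0<\eps\le D/2).
\]
\item[{\em (ii)}] There is $c_*=c_*(\kappa,D)>0$ such that, for every sufficiently small $\eps$, some three-dimensional $M\in\mathcal M_\kappa$ satisfies $\oc_M(\eps)\ge c_*/\sqrt{\log(1/\eps)}$.
\end{enumerate}
\end{theorem}

The manifold in (ii) depends on $\eps$. The next theorem shows that a logarithmic loss also occurs on each fixed manifold outside the cases of Proposition \ref{prop:easy}(i).

\begin{theorem}\label{thm:rigid}
Let $M$ be a Hadamard manifold of dimension at least three whose sectional curvature is not constant, and let $D>0$. For every $s>1$, there is $c_*>0$ such that
\[
\oc_M(\eps)\ge\frac{c_*}{(\log(1/\eps))^{s}}
\]
for all sufficiently small $\eps$. If the metric is real analytic, this also holds with $s=1$.
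\end{theorem}

Combining this with Proposition \ref{prop:easy}(i) gives a characterization.

\begin{corollary}
A Hadamard manifold $M$ satisfies $\oc_M(\eps)=O(\eps^a)$ for some $a>0$ if and only if $\dim M\le2$ or $M$ has constant curvature. In that case one may take $a=1/2$.
\end{corollary}

\subsection{Inductive means}

Inductive means behave better than general points of the hull, but their modulus is still logarithmic.

\begin{theorem}\label{thm:ind}
Let $\kappa<0$ and $D>0$.
\begin{enumerate}
\item[{\em (i)}] There is $C_*$, depending only on $\kappa D^2$, such that
\[
\oi_M(\eps)\le\frac{C_*D}{(\log(D/\eps))^2}\qquad(M\in\mathcal M_\kappa,\ 0<\eps\le D/2).
\]
\item[{\em (ii)}] There is $c_*=c_*(\kappa,D)>0$ such that, for every sufficiently small $\eps$, some three-dimensional $M\in\mathcal M_\kappa$ satisfies $\oi_M(\eps)\ge c_*/(\log(1/\eps))^2$.
\end{enumerate}
\end{theorem}

Up to a negligible error, the sequences used in (ii) can be generated by \eqref{alg}. This determines the worst-case rate for the algorithm itself.

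\begin{theorem}\label{thm:alg}
Let $\kappa<0$ and $D>0$.
\begin{enumerate}
\item[{\em (i)}] Under Assumption \ref{assum},
\[
\mathbb E[r_T(\bar x_n)]=O\big((\log n)^{-2}\big)\quad\text{and}\quad\mathbb E[r_T(b_n)]=O(n^{-\eta/4}).
\]
If $\dim M\le2$ or $M$ has constant curvature, then $\mathbb E[r_T(\bar x_n)]=O(n^{-\eta/5})$.
\item[{\em (ii)}] Let $\alpha\in(0,1)$. For every sufficiently large $n$, there are a three-dimensional $M\in\mathcal M_\kappa$, a ball $C$ of diameter at most $D$, a nonexpansive $T$ with $\emptyset\ne\mathrm{Fix}(T)\subset C$, and $x_0\in C$ such that \eqref{alg} with $\mathsf d_k\equiv0$ satisfies
\[
\max_{k\le n}r_T(x_k)\le C_*\frac{(\log n)^2}{n}\quad\text{and}\quad r_T(\bar x_n)\ge\frac{c_*}{(\log n)^2}.
\]
The positive constants depend only on $\kappa$, $D$, and $\alpha$.
\end{enumerate}
\end{theorem}

The case $\mathsf d_k\equiv0$ is Algorithm 1 of \cite{is} with a constant objective, exact gradients, and zero initial momentum. Thus (ii) holds for every choice of step-sizes. The experiments in \cite{is} use factors of constant curvature, which is the favorable case in (i).

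\section{Conclusion}

Under a lower curvature bound, averaging preserves approximate fixed points uniformly in the dimension and in the number of points. The optimal moduli are logarithmic, with exponent $1/2$ for convex hulls and exponent $2$ for inductive means. When feasibility of the output matters, the Karcher mean has a much better worst-case guarantee than the inductive mean.

Two questions about a {\em fixed} manifold in $\mathcal M_\kappa$, of dimension at least three and nonconstant curvature, remain open. Our results place the exponent for its convex hulls between $1/2$ and $1$ without determining it. They also do not decide whether its inductive means must lose a logarithm.

\newpage
\section*{Supplementary Material}
\renewcommand{\thesection}{S}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\section*{Proof of Proposition \ref{prop:easy}}

(i) Let $z\in\conv A$ with $T(z)\ne z$. The open half-space $\{x\colon\langle\log_zT(z),\log_zx\rangle>0\}$ is convex, because in the stated cases its boundary is a complete totally geodesic hypersurface. It omits $z$, so it omits some $a\in A$. By (F1),
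\[
\dd(a,z)^2+r_T(z)^2\le\dd(a,T(z))^2\le(\dd(a,z)+\eps)^2,
\]
and $\dd(a,z)\le D$.

(ii) By (F2), the function $\frac1n\sum_k\dd(\cdot,x_k)^2$ exceeds its minimum at $T(b_n)$ by at least $r_T(b_n)^2$. On the other hand, $\dd(T(b_n),x_k)\le\dd(b_n,x_k)+r_T(x_k)$, and $\dd(b_n,x_k)\le D$ by Jensen's inequality. \done

\section*{Proofs of the upper bounds}

Rescale so that $D=1$ and $\eps\le1/2$, and put $K:=\max\{1,|\kappa|\}$. Fix an $\eps$-admissible pair $(T,A)$, and let $V$ be the field \eqref{field}. Note that $r_T\le3$ on $\conv A$. For $h\ge0$ and $\rho>0$, define
\begin{align*}
\Delta(y;x,h)&:=\langle V(y),\log_yx\rangle-h\|V(y)\|,\\
\Gamma(x,h,\rho)&:=\max\{\Delta(y;x,h)\colon\dd(x,y)^2\le h^2+\rho^2\}.
\end{align*}
This is a restricted dual gap function in the sense of \cite{nesterov}, with an added margin $h$. A large residual at $x$ makes the gap positive. We will move $x$ and increase $h$, controlling the decrease of the gap, until the gap can be compared with $\eps$.

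For $V(y)\ne0$, put
\[
\nu_y:=\frac{V(y)}{\|V(y)\|},\qquad\ell_y(x):=\langle\nu_y,\log_yx\rangle,\qquad\pi_y(x):=\|\log_yx-\ell_y(x)\nu_y\|.
\]
Then $\Delta(y;x,h)=\|V(y)\|(\ell_y(x)-h)$, and $\pi_y$ is $1$-Lipschitz. If $\Gamma(x,h,\rho)>0$, we call a maximizer $y$ a {\em witness}. It satisfies
\begin{equation}\label{wit}
\ell_y(x)>h,\qquad\pi_y(x)\le\rho,\qquad\dd(x,y)\le h+\rho.
\end{equation}

\begin{lemma}\label{lem:gap}
The following hold.
\begin{enumerate}
\item[{\em (i)}] If $\Delta(y;x,h)>0$, then $\Gamma(x,h,\rho)\ge\min\{1,\rho^2/\dd(x,y)^2\}\,\Delta(y;x,h)$.
\item[{\em (ii)}] If $r_T(x)=9h>0$, then $\Gamma(x,h,\rho)\ge\min\{h^2,\rho^2/4\}$.
\item[{\em (iii)}] If $a\in A$ and $\dd(x,a)\le h$, then $\Delta(y;x,h)\le\eps\,\dd(y,a)$ for all $y$.
\end{enumerate}
\end{lemma}

{\em Proof:} (i) We may assume that $\dd(x,y)^2>h^2+\rho^2$. Let $y_0$ maximize
\[
\frac{\Delta(\cdot\,;x,h)}{\dd(x,\cdot)^2-h^2}\quad\text{on the shell}\quad h^2+\rho^2\le\dd(x,\cdot)^2\le\dd(x,y)^2.
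\]
The maximum is positive. It suffices to show that $y_0$ lies on the inner sphere.

Write $V_0:=V(y_0)$, $\nu:=\nu_{y_0}$, $v:=\log_{y_0}x$, and $w:=v-h\nu$. Let $y_s:=\exp_{y_0}(sw)$ for small $s>0$, and identify tangent spaces along this geodesic by parallel transport. Then $V(y_s)=V_0+e_s$, where $\|e_s\|=O(s)$ and, by monotonicity, $\langle e_s,w\rangle\ge0$. Also,
\[
\|V(y_s)\|=\|V_0\|+\langle\nu,e_s\rangle+o(s),\qquad\log_{y_s}x=v-s\mathcal Hw+o(s).
\]
By (F2), $\langle V_0,\mathcal Hw\rangle=\langle V_0,v\rangle-h\langle V_0,\mathcal H\nu\rangle\le\Delta(y_0;x,h)$. Hence
\begin{align*}
\Delta(y_s;x,h)&=\Delta(y_0;x,h)+\langle e_s,w\rangle-s\langle V_0,\mathcal Hw\rangle+o(s)\\
&\ge(1-s)\Delta(y_0;x,h)+o(s).
\end{align*}
The denominator has derivative $-2\langle v,w\rangle\le-2\|v\|(\|v\|-h)<-(\|v\|^2-h^2)$ at $s=0$. Thus the quotient strictly increases while the distance to $x$ decreases. This contradicts maximality unless $y_0$ is on the inner sphere.

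(ii) Take $y$ on the segment from $x$ to $T(x)$ with $\dd(x,y)=2h$, and let $e$ be the unit vector at $y$ pointing toward $T(x)$. By (F1), $\|\log_yT(y)-7he\|\le2h$. Therefore $\Delta(y;x,h)\ge2h\cdot5h-h\cdot9h=h^2$. Now apply (i).

(iii) By (F1) and monotonicity, $\Delta(y;x,h)\le\langle V(y),\log_ya\rangle\le-\langle V(a),\log_ay\rangle\le\eps\,\dd(y,a)$. \done

The next lemma is a one-sided refinement of a comparison estimate of the type found in \cite{karcher}. Its error is proportional to $\pi_y(x)$, which can be much smaller than $\dd(x,y)$.

\begin{lemma}\label{lem:aff}
Suppose that $\ell_y(x)\ge0$, and let $\hat\nu\in T_xM$ be the parallel transport of $\nu_y$ along the segment to $x$. Then, for all $\xi\in T_xM$,
\[
\ell_y(\exp_x\xi)\ge\ell_y(x)+\langle\hat\nu,\xi\rangle-\frac K3\,\pi_y(x)\,\|\xi\|\,\big(\|\xi\|+\dd(x,y)\big).
\]
\end{lemma}

{\em Proof:} We may assume that $v:=\log_yx\ne0$. Let $\gamma\colon[0,1]\to M$ be the geodesic from $x$ to $y$, and identify tangent spaces along it. Put $Z(s):=\log_{\gamma(s)}(\exp_x\xi)$. By (F2), $Z'=\mathcal H_sv$, where $\mathcal H_s$ is the Hessian of $\frac12\dd(\cdot,\exp_x\xi)^2$ at $\gamma(s)$. Thus
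\[
Z(1)=v+\xi+E,\qquad E:=\int_0^1(\mathcal H_s-\mathrm{Id})v\,ds,\qquad\langle E,v\rangle\ge0.
\]
By (F1), $\|Z-sv\|\le\|\xi\|$, so $\|Z\|\le\|\xi\|+\|v\|$ and $\|Z\wedge v\|\le\|\xi\|\|v\|$. Since $\mathcal H_s-\mathrm{Id}$ annihilates $Z$, (F2) gives $\|(\mathcal H_s-\mathrm{Id})v\|\le\frac K3\|Z\|\|Z\wedge v\|$. Hence $\|E\|\le\frac K3\|v\|\|\xi\|(\|\xi\|+\|v\|)$. Finally, $\nu_y$ is a nonnegative multiple of $v$ plus a vector of length $\pi_y(x)/\|v\|$. Therefore $\langle\nu_y,E\rangle\ge-\pi_y(x)\|E\|/\|v\|$. \done

{\em Proof of Theorem \ref{thm:hull}(i):}
Fix $o\in A$. Put $\mathcal C:=\conv A$, $c:=1/(8K)$, and $b(x):=2-\dd(o,x)^2$, so that $1\le b\le2$ on $\mathcal C$. Define $G(x,H):=\Gamma(x,Hb(x),c^2H)$. We claim that, if $x\in\mathcal C$, $0<H\le1$, and $G(x,H)>0$, then either $G(x,H)\le3\eps$ or some $x'\in\mathcal C$ satisfies
\begin{equation}\label{hullstep}
G(x',H')\ge\frac{c^4}9G(x,H),\qquad H':=H\Big(1+\frac{c^2H^2}{16}\Big).
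\end{equation}

Let $y$ be a witness, let $\hat\nu$ be as in Lemma \ref{lem:aff}, and put $R:=cH$ and $p:=\exp_x(R\hat\nu)$. Define
\[
l(x'):=\frac{R^2+\dd(x,x')^2-\dd(p,x')^2}{2R},\qquad F(x'):=l(x')-Hb(x')-\frac H4\dd(x,x')^2.
\]
Then $l(x)=0$, and $l(x')\le\langle\hat\nu,\log_xx'\rangle$ by (F1). On $B(x,R)$, (F2) gives $\Hess F\succeq(-\frac43KR+2H-H)\,\mathrm{Id}\succeq0$.

We use an elementary analogue of the local maximum principle of \cite{rossi}. The set $U:=\{x'\in\mathcal C\cap B(x,R)\colon F(x')\ge F(x)\}$ must meet $A$ or the sphere $\partial B(x,R)$. Suppose that it meets neither. A segment joining two points of $\mathcal C\setminus U$ meets the ball, if at all, in a segment whose endpoints are outside $U$. By convexity of $F$, it avoids $U$. Then $\mathcal C\setminus U$ is a convex set that contains $A$ and omits $x$, which is impossible.

Take $x'\in U$ in $A$ or on the sphere. By \eqref{wit}, $\dd(y,x')\le R+\dd(x,y)\le3H$. The error term in Lemma \ref{lem:aff} is at most $\frac K3\cdot c^2H\cdot R\cdot3H=HR^2/8$. Together with $F(x')\ge F(x)$, this gives
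\[
\ell_y(x')-\Big(Hb(x')+\frac H4\dd(x,x')^2-\frac{HR^2}8\Big)\ge\ell_y(x)-Hb(x).
\]
The expression in parentheses is positive. If $x'\in A$, then $G(x,H)\le\Delta(y;x',0)\le3\eps$ by Lemma \ref{lem:gap}(iii). If $\dd(x,x')=R$, that expression is at least $H'b(x')$, and Lemma \ref{lem:gap}(i) yields \eqref{hullstep}. This proves the claim.

Let $z\in\mathcal C$ with $r_T(z)>0$, and put $H_0:=r_T(z)/(9b(z))\le1/3$. Lemma \ref{lem:gap}(ii) gives $G(z,H_0)\ge c^4H_0^2/4$. Apply the claim repeatedly until $G\le3\eps$ or $H\in(1,2]$. In the latter case, Lemma \ref{lem:gap}(iii) with $a=o$ gives $G\le7\eps$. Each step decreases $H^{-2}$ by at least $c^2/16$, so there are at most $16/(c^2H_0^2)$ steps. Hence
\[
7\eps\ge\frac{c^4H_0^2}4\Big(\frac{c^4}9\Big)^{16/(c^2H_0^2)}.
\]
It follows that $\log(1/\eps)\le C(K)/H_0^2$. Since $r_T(z)\le18H_0$, the proof is complete. \done

{\em Proof of Theorem \ref{thm:ind}(i):}
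Let $x_1,\ldots,x_n\in A$. Join their inductive means by the path $z\colon(-\infty,\log n]\to M$ with $z(s):=x_1$ for $s\le0$ and
\[
z(s):=\exp_{x_k}\big((k-1)e^{-s}\log_{x_k}\bar x_{k-1}\big)\qquad(\log(k-1)<s\le\log k,\ k\ge2).
\]
Then $z(\log n)=\bar x_n$. At every $s$, the left derivative of $z$ equals $\log_{z(s)}a$ for some $a\in A$. In particular, $z$ is $1$-Lipschitz.

Put $c:=1/(16K)$ and $G(s,h):=\Gamma(z(s),h,c\sqrt h)$. Choose $C_1=C_1(K)$ such that
\begin{equation}\label{C1}
\frac{c^2}4\prod_{j=0}^i\frac{c^2}{64^{j+1}}\ge\exp(-C_12^{i/2})\qquad(i\ge0).
\end{equation}
Let $0<h\le1$ and $\rho:=c\sqrt h$, and suppose that $g:=G(s,h)>0$. We claim that at least one of the following holds:
\begin{enumerate}
\item[(a)] $g\le2\eps\exp(2C_1/\rho)$;
\item[(b)] $G(s',h(1+u))\ge g\exp(-16C_1u/\rho)$ for some $s'\le s$ and $u\in[\rho/16,1/4]$.
\end{enumerate}

{\em Step 1: moving backward along the path.}
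Let $y$ be a witness, and let $s'$ maximize $\sigma\mapsto\ell_y(z(\sigma))+h\sigma/4$ on $[s-\rho,s]$. The point $x:=z(s')$ satisfies
\[
\ell_y(x)\ge\ell_y(z(s))+\frac h4(s-s'),\qquad\pi_y(x)\le2\rho,\qquad\dd(x,y)+\rho\le h+3\rho\le2\sqrt h.
\]
If $s'=s-\rho$, Lemma \ref{lem:gap}(i) gives $G(s',h(1+\rho/4))\ge c^2g/4$, so (b) holds.

Otherwise, let $\xi=\log_xa$, with $a\in A$, be the left derivative of $z$ at $s'$. Maximality gives $d\ell_y(\xi)\ge-h/4$. Put $\gamma(\tau):=\exp_x(\tau\xi)$. By Lemma \ref{lem:aff},
\[
\ell_y(\gamma(\tau))\ge\ell_y(x)+\tau\langle\hat\nu,\xi\rangle-\frac{h|\tau|}{12}\qquad(|\tau|\le\rho).
\]
Letting $\tau\uparrow0$ shows that $\langle\hat\nu,\xi\rangle\ge d\ell_y(\xi)-h/12\ge-h/3$. Consequently,
\begin{equation}\label{slope}
\ell_y(\gamma(\tau))\ge\ell_y(z(s))-h\tau/2\qquad(0\le\tau\le\rho).
\end{equation}

{\em Step 2: moving along $\gamma$ toward $a$.}
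Let $\tau_0\in(\rho/2,\rho]$ be a power of $1/2$. As long as $\tau_i:=2^i\tau_0\le1$, define
\[
h_i:=h\Big(1-\tau_i+\frac12\sqrt{\tau_0\tau_i}\Big)\in(0,h],\qquad\rho_i:=4^{-i}\rho,\qquad g_i:=\Gamma(\gamma(\tau_i),h_i,\rho_i).
\]
Since $h_0=h(1-\tau_0/2)$, inequality \eqref{slope} and Lemma \ref{lem:gap}(i) give $g_0\ge c^2g/4$.

Suppose that $g_i>0$ and $\tau_i<1$, and let $y_i$ be a witness. The point $\gamma(\tau_i)$ is the midpoint of $x$ and $\gamma(\tau_{i+1})$. Both endpoints are within $\tau_i+h+\rho_i\le2^{i+1}\sqrt h$ of $y_i$. Apply Lemma \ref{lem:aff} at the midpoint in the two opposite directions. Each error term is at most $\frac K3\rho_i\tau_i2^{i+1}\sqrt h=h\tau_0/24$, so
\[
\ell_{y_i}(x)+\ell_{y_i}(\gamma(\tau_{i+1}))\ge2\ell_{y_i}(\gamma(\tau_i))-h\tau_0/12.
\]
Put $u_i:=2^{i/2}\tau_0/8\in[\rho/16,1/8]$. Then
\[
2h_i-h_{i+1}=h\big(1+(1-2^{-1/2})2^{i/2}\tau_0\big)\ge h(1+u_i)+h\tau_0/8.
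\]
The last two displays imply
\[
\Delta(y_i;x,h(1+u_i))+\Delta(y_i;\gamma(\tau_{i+1}),h_{i+1})\ge2g_i.
\]
One of the two terms is at least $g_i$. By Lemma \ref{lem:gap}(i),
\[
G(s',h(1+u_i))\ge c^24^{-i-1}g_i\qquad\text{or}\qquad g_{i+1}\ge c^264^{-i-1}g_i.
\]
We increase $i$ until the first alternative occurs or $\tau_i=1$. In the former case, \eqref{C1} and $2^{i/2}\le16u_i/\rho$ give (b). In the latter case, $\gamma(\tau_i)=a$, so $g_i\le2\eps$ by Lemma \ref{lem:gap}(iii). Then \eqref{C1} and $2^i\le2/\rho$ give (a). This proves the claim.

{\em Step 3: iteration.}
Put $\Psi(s,h):=G(s,h)\exp(-48C_1/(c\sqrt h))$. Since $1-(1+u)^{-1/2}\ge u/3$ on $[0,1/4]$, a step of type (b) does not decrease $\Psi$. Start from $s=\log n$ and $h_*:=r_T(\bar x_n)/9\le1/3$, which we may assume is positive. Lemma \ref{lem:gap}(ii) gives $G(\log n,h_*)\ge c^2h_*^2/4$.

Each step increases $h$ by at least $ch_*^{3/2}/16$. We therefore reach either (a) or a value $h\in(1,2]$, at which $G\le4\eps$ by Lemma \ref{lem:gap}(iii). In both cases $\Psi\le4\eps$, and so
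\[
\frac{c^2h_*^2}4\exp\Big(-\frac{48C_1}{c\sqrt{h_*}}\Big)\le4\eps.
\]
Thus $\log(1/\eps)\le C(K)/\sqrt{h_*}$, as required. \done

{\em Proof of Theorem \ref{thm:alg}(i):}
Put $\eps:=n^{-2\eta/5}$. Replace each $x_k$ with $r_T(x_k)>\eps$ by a fixed point of $T$ in $C$. By \eqref{meanres}, the expected fraction of replaced points is $O(n^{-\eta}/\eps^2)=O(n^{-\eta/5})$. Since $r_T$ is $2$-Lipschitz, \eqref{lip} gives
\[
\mathbb E[r_T(\bar x_n)]\le\oi_M(\eps)+O(n^{-\eta/5}).
\]
Theorem \ref{thm:ind}(i) and Proposition \ref{prop:easy}(i) yield the two assertions about $\bar x_n$. Proposition \ref{prop:easy}(ii) and the Cauchy--Schwarz inequality give $\mathbb E[r_T(b_n)^2]=O(n^{-\eta/2})$. \done

\section*{Proofs of the lower bounds}

In the next two lemmas, $B=B(o,R)$ is a ball with $R\le1$ in a Hadamard manifold, and $u$ is a smooth function near $B$ with $u(o)=0$. We put $A:=B\cap\{u\le0\}$. The first lemma produces a nonexpansive mapping that nearly fixes $A$. The second shows that $\conv A$ extends beyond $A$.

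\begin{lemma}\label{lem:flow}
Let $Y$ be a smooth vector field near $B$, and let $\Lambda\ge1$ and $N>0$. Suppose that $\|du\|\le2$, $du(Y)\ge1/2$, and $\|\nabla Y\|\le\Lambda$ on $B$. Suppose also that
\begin{equation}\label{mono}
N\,du(\xi)\langle Y,\xi\rangle+\langle\nabla_\xi Y,\xi\rangle\ge0
\end{equation}
for all tangent vectors $\xi$ at points of $B\cap\{u\ge0\}$. Let $0<\eps\le1/2$ and $L:=\log(8\Lambda/\eps)$. Then there is a nonexpansive $T\colon M\to B$ such that
\[
T(o)=o,\qquad r_T\le\eps\text{ on }A,\qquad u\circ T\le L/N.
\]
In particular, $r_T\ge(u-L/N)/2$ on $B$.
\end{lemma}

{\em Proof:} Consider the Lipschitz field
\[
Z(x):=\max\{e^{Nu(x)}-1,0\}\,Y(x)-\Lambda\log_xo.
\]
Let $\gamma$ be a geodesic in $B$, and write $\xi=\dot\gamma$. Where $u>0$, the derivative of $\langle Z,\xi\rangle$ along $\gamma$ is
\[
e^{Nu}\big(N\,du(\xi)\langle Y,\xi\rangle+\langle\nabla_\xi Y,\xi\rangle\big)-\langle\nabla_\xi Y,\xi\rangle+\Lambda\langle\mathcal H\xi,\xi\rangle\ge0.
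\]
At almost every other parameter, it is $\Lambda\langle\mathcal H\xi,\xi\rangle\ge0$. Thus $Z$ is monotone on $B$, and $Z(o)=0$. By the first variation formula, the forward flow $\Phi_s$ of $-Z$ does not increase distances, and hence preserves $B$. Speeds along its trajectories are therefore nonincreasing.

Set $T:=\Phi_{\eps/\Lambda}\circ P_B$. On $A$ we have $\|Z\|\le\Lambda$, so $r_T\le\eps$. Whenever $u\ge L/N$ along a trajectory,
\[
\frac{d}{ds}u\le-\frac{e^L-1}2+2\Lambda\le-\frac{e^L}4=-\frac{2\Lambda}\eps.
\]
Since $u\le2$ on $B$, every trajectory satisfies $u\le L/N$ at time $\eps/\Lambda$. \done

\begin{lemma}\label{lem:rise}
Let $\theta>0$ and $v:=u+\theta\,\dd(o,\cdot)^2$. Suppose that, at every point of $B$ with $0\le u\le\theta R^2$, there is a tangent vector $\xi$ with $dv(\xi)=0$ and $\Hess v(\xi,\xi)<0$. Then $\conv A$ contains every $x\in B(o,R/2)$ with $u(x)\le\theta R^2/2$.
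\end{lemma}

{\em Proof:} Suppose not, and let $z$ minimize $v$ on the closure of $B\setminus\conv A$. Then $u(z)\ge0$ and $v(z)<\theta R^2$, so $z$ is interior to $B$. By the hypothesis, $z$ is the midpoint of two points $a,b$ of the open set $\operatorname{int}B\cap\{v<v(z)\}$, which lies in $\conv A$. The midpoints of $a$ and the points near $b$ fill a neighborhood of $z$. Thus $z$ is interior to $\conv A$, contrary to its choice. \done

\subsection*{A family of three-dimensional manifolds}

Write points of $\mathbb R^3$ as $(t,p)\in\mathbb R\times\mathbb R^2$, and let $|\cdot|$ be the Euclidean norm. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $0<\delta\le\mu$, with $\mu$ small. We use two choices of a scale $\lambda$ and a planar field $W$:
\begin{enumerate}
\item[(H)] $\lambda:=1$ and $W(q):=\big(\varphi(q_1)+8\sin q_1\cos q_2,\ \varphi(q_2)-8\cos q_1\sin q_2\big)$, where $\varphi$ is a fixed periodic function with $\varphi'=\sin^4-3/8$;
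\item[(I)] $\lambda:=\delta$ and $W(q):=(q_2,-q_1)$.
\end{enumerate}
On $\mathbb R^2$, define a metric $\sigma$, a $1$-form $w$, a cutoff $\beta$, and a quadratic form $S$ by
\begin{align*}
\sigma&:=(1+|p|^2/\lambda^2)^{2\lambda^2}|dp|^2,&w&:=\mu\delta^2\chi(|p|/\lambda)\,W(p/\delta)\cdot dp,\\
\beta&:=\chi(|p|/(2\lambda)),&S(e,e)&:=-\sum_{i,j}\partial_iw_j\,e_ie_j+\mu^{3/2}\delta\beta|e|^2.
\end{align*}
Let $M$ be $\mathbb R^3$ with the metric
\[
g:=dt^2+\cosh^2t\,\sigma+2t\chi(t/\delta)S.
\]
Let $o$ be the origin, let $B:=B(o,R)$ with $R\le1/2$, and let $Y$ be the vector field dual to $dt+w$. Through the proof of Theorem \ref{thm:ind}(ii), the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:model}
If $\mu$ is below an absolute constant, then $M\in\mathcal M_{-5}$, and Lemma \ref{lem:flow} applies with $u=t$, $N=\delta^{-3}$, and an absolute constant $\Lambda$. Moreover, $B\cap\{|t|\le\delta\}$ is convex.
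\end{lemma}

{\em Proof:} The Gaussian curvature of $\sigma$ is $K_\sigma=-4(1+|p|^2/\lambda^2)^{-2-2\lambda^2}$. The sectional curvatures of the warped product $g_0:=dt^2+\cosh^2t\,\sigma$ lie between $-1$ and $(K_\sigma-\sinh^2t)/\cosh^2t$. They therefore belong to $[-4,0]$, and they are at most $-4/17^4$ on $Q:=\{|t|\le2\delta,\ |p|\le4\lambda\}$.

The metric $g_0$ dominates the Euclidean metric and has $C^2$ norm $O(1)$ on $Q$. Derivatives of $S$ of order $j\le2$ are $O(\mu\delta^{1-j})$. Hence $g-g_0$, which is supported in $Q$, has $C^2$ norm $O(\mu)$. For small $\mu$, the metric $g$ dominates half the Euclidean metric and has curvature in $[-5,0]$. Thus $M\in\mathcal M_{-5}$.

On $B$ we have $|t|,|p|\le1$, and $g$, its Christoffel symbols, and $\nabla Y$ are $O(1)$. Also $\|dt\|=dt(Y)=1$. For $\xi=a\partial_t+e$ with $e\in\mathbb R^2$,
\begin{equation}\label{hesst}
\Hess t(\xi,\xi)=\tfrac12\partial_tg(e,e)=\sinh t\cosh t\,\sigma(e,e)+\big(t\chi(t/\delta)\big)'S(e,e).
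\end{equation}
This is nonnegative for $t\ge\delta$ and nonpositive for $t\le-\delta$, which proves the convexity assertion.

Since $|w|=O(\mu\delta^2\beta)$, we have $(\nabla_\xi w)(\xi)=\sum\partial_iw_je_ie_j+O(\mu\delta^2\beta\|\xi\|^2)$. Adding this to \eqref{hesst}, we find that, for $|t|\le\delta$,
\begin{equation}\label{nablaY}
\langle\nabla_\xi Y,\xi\rangle=\sinh t\cosh t\,\sigma(e,e)+\mu^{3/2}\delta\beta|e|^2+O(\mu\delta^2\beta\|\xi\|^2).
\end{equation}
For $t\ge\delta$ there is an additional term $O(\mu\delta|e|^2)$, which is dominated by the first term. Furthermore,
\[
N\,dt(\xi)\langle Y,\xi\rangle=Na(a+w(e))\ge\tfrac N2a^2-\tfrac N2w(e)^2\ge\tfrac N2a^2-O(\mu^2\delta\beta|e|^2).
\]
Thus, for $t\ge0$, the left side of \eqref{mono} is at least
\[
\big(N/2-O(1)\big)a^2+\big(\mu^{3/2}-O(\mu^2)\big)\delta\beta|e|^2,
\]
which is nonnegative for small $\mu$. \done

In the next three proofs, $R$ may be any sufficiently small fixed number. Multiplying the metric by $5/|\kappa|$ therefore gives the statements for the prescribed $\kappa$ and $D$.

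\medskip
{\em Proof of Theorem \ref{thm:hull}(ii):}
Use (H). We first check that $\max\{\partial_1W_1,\partial_2W_2\}\ge1/16$ everywhere. These two derivatives are
\[
\sin^4q_1-\tfrac38+8\cos q_1\cos q_2\qquad\text{and}\qquad\sin^4q_2-\tfrac38-8\cos q_1\cos q_2.
\]
If some $|\cos q_i|\le1/4$, their sum is at least $(15/16)^2-3/4\ge1/8$. Otherwise, the larger one is at least $1/2-3/8$.

Put $\theta:=\mu^{3/2}\delta$ and $v:=t+\theta\,\dd(o,\cdot)^2$. At a point of $B$ with $0\le t\le\theta R^2$, choose $i$ with $\partial_iW_i(p/\delta)\ge1/16$. There is $a=O(\theta)$ such that $\xi:=a\partial_t+\partial_i$ satisfies $dv(\xi)=0$. By \eqref{hesst} and (F2),
\[
\Hess v(\xi,\xi)\le-\mu\delta/16+O(\theta)<0
\]
for a small fixed $\mu$. Lemma \ref{lem:rise} shows that $z:=(\theta R^2/2,0)\in\conv A$.

For small $\eps$, choose $\delta^2:=\mu^{3/2}R^2/(4L)$, so that $L/N=\theta R^2/4$. The mapping of Lemma \ref{lem:flow} then has $r_T(z)\ge\theta R^2/8$, which is a fixed positive multiple of $L^{-1/2}$. \done

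For inductive means, we let points circle in the plane $t=0$. Their means circulate near the origin, and the circulation lifts them off the plane.

\begin{lemma}\label{lem:circ}
Use (I). Fix sufficiently small $R$ and $\mu$, and let $\delta$ be sufficiently small. Let $n\ge\delta^{-4}$, $\varrho:=R/4$, and $\vartheta:=5\varrho/(n\delta)$. Put
\[
q_k:=\varrho(\cos k\vartheta,\sin k\vartheta),\qquad a_k:=(0,q_k).
\]
Then $a_k\in A=B\cap\{t\le0\}$, and the inductive mean of $a_1,\ldots,a_n$ satisfies $t(\bar a_n)\ge\mu R\delta^2/50$.
\end{lemma}

{\em Proof:} On $\{|t|\le\delta,\ |p|\le1\}$, the metric tends uniformly to the Euclidean one as $\delta\to0$. Hence $a_k\in B(o,R/3)$. Put $\bar a_0:=a_0$ and write $\bar a_k=(t_k,P_k)$. For $1\le k\le n$, let $\gamma_k(s)=(t(s),p(s))$, $s\in[0,1]$, be the geodesic from $\bar a_{k-1}$ to $a_k$, so that $\bar a_k=\gamma_k(1/k)$. By convexity, it lies in $B(o,R/3)\cap\{|t|\le\delta\}$ and has length at most $R$. Since it is minimizing, its parts over $\{|p|\le4\delta\}$ and $\{|p|\le\sqrt\delta\}$ have lengths $O(\delta)$ and $O(\sqrt\delta)$, respectively.

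{\em Step 1: horizontal motion.}
By \eqref{hesst}, $\ddot t=O(\delta)$. Since $|t|\le\delta$ on $[0,1]$, also $\dot t=O(\delta)$. The geodesic equation for $p$ has no $\dot t^2$ term, and the coefficients of its mixed terms are $O(\delta)$. The coefficients of the terms quadratic in $\dot p$ are $O(\delta)$ everywhere, and are $O(\delta^2/|p|)=O(\delta^{3/2})$ where $|p|\ge\sqrt\delta$. Therefore $\int_0^1|\ddot p|\,ds=O(\delta^{3/2})$. This gives
\begin{equation}\label{horiz}
\dot p(s)=q_k-P_{k-1}+O(\delta^{3/2}),\qquad P_k=\frac1k\sum_{j=1}^kq_j+O(\delta^{3/2}),
\end{equation}
where the second formula follows by summing $kP_k=(k-1)P_{k-1}+q_k+O(\delta^{3/2})$.

{\em Step 2: circulation.}
Let $\times$ denote the planar determinant, and define
\[
I_k:=-k\int_0^{1/k}w(\dot\gamma_k)\,ds=\mu\delta\,k\int_0^{1/k}\chi(|p|/\delta)\,p\times\dot p\,ds.
\]
The first expression shows that $I_k=O(R\mu\delta^2)$. Note that $\vartheta\le\delta^3$. For $k\ge2$, \eqref{horiz} gives
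\[
p\times\dot p=\frac{\varrho^2}{k-1}\sum_{j=1}^{k-1}\sin j\vartheta+O(\delta^{3/2})
=\frac{\varrho^2}{k-1}\cdot\frac{1-\cos((k-\frac12)\vartheta)}{2\sin(\vartheta/2)}+O(\delta^{3/2}).
\]
For $k=1$, we have $p\times\dot p=O(\delta^{3/2})$. Hence $I_k\ge-O(\mu\delta^{5/2})$ for all $k$.

If $k-1\ge n/2$ and $0\le s\le1/k$, then \eqref{horiz} gives
\[
|p(s)|\le\frac{2\varrho}{n\sin(\vartheta/2)}+O(\delta^{3/2})=\frac45\delta+O(\delta^{3/2})\le\delta.
\]
The cutoff equals $1$ there, so for these $k$,
\[
I_k\ge\frac{\mu\varrho\delta^2}5\big(1-\cos((k-\tfrac12)\vartheta)\big)-O(\mu\delta^{5/2}).
\]
The sum of these cosines is $O(1/\vartheta)=O(n\delta/\varrho)$. Consequently,
\begin{equation}\label{circ}
\frac1n\sum_{k=1}^nI_k\ge\frac{\mu R\delta^2}{40}-O(\mu\delta^{5/2}).
\end{equation}

{\em Step 3: vertical motion.}
Let $m$ be the maximum of $|t|$ on $\gamma_1,\ldots,\gamma_n$, and put $\Xi:=R^2m+R\mu^{3/2}\delta^2+\mu\delta^3$. Along $\gamma_k$, define $\phi(s):=t(s)+\int_0^sw(\dot\gamma_k)$. Then $\phi'=\langle Y,\dot\gamma_k\rangle$, so \eqref{nablaY} gives $\int_0^1|\phi''|\,ds=O(\Xi)$. Also $\phi(0)=t_{k-1}$ and $\phi(1)=O(\mu\delta^3)$. Hence
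\begin{equation}\label{vert}
t(s)=(1-s)t_{k-1}-\int_0^sw(\dot\gamma_k)+O(s\,\Xi).
\end{equation}
At $s=1/k$, this reads $kt_k=(k-1)t_{k-1}+I_k+O(\Xi)$. Therefore
\begin{equation}\label{tk}
t_k=\frac1k\sum_{j=1}^kI_j+O(\Xi).
\end{equation}
Equations \eqref{vert} and \eqref{tk} imply $m=O(R\mu\delta^2+\Xi)$. Substitute this into the definition of $\Xi$. For small $R$, the term $O(R^2\Xi)$ can be absorbed, which leaves
\[
\Xi=O\big(R\mu\delta^2(R^2+\sqrt\mu)+\mu\delta^3\big).
\]
The assertion follows from \eqref{circ} and \eqref{tk} by taking $R$ and $\mu$ small, and then $\delta$ small. \done

{\em Proof of Theorem \ref{thm:ind}(ii):}
In Lemma \ref{lem:circ}, take $\delta:=\mu R/(100L)$. The mapping of Lemma \ref{lem:flow} satisfies $r_T\le\eps$ on $A$ and $t\circ T\le\delta^3L=\mu R\delta^2/100$. Since $t$ is $1$-Lipschitz, $r_T(\bar a_n)\ge\mu R\delta^2/100$. This is a fixed positive multiple of $L^{-2}$. \done

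{\em Proof of Theorem \ref{thm:alg}(ii):}
Use the preceding construction with $\eps:=n^{-2}$, and call its mapping $T_0$. Constants may now depend on $R$, $\mu$, and $\alpha$. The number $\delta$ has order $1/\log n$, so $n\ge\delta^{-4}$ for large $n$, and $\vartheta=O((\log n)/n)$.

In case (I), rotations about the $t$-axis are isometries. Let $\mathcal R$ be the rotation through $\vartheta/(1-\alpha)$, and put $T:=\mathcal R\circ T_0$, $C:=B$, and $x_0:=a_0$. Then $T$ is nonexpansive, maps into $B$, fixes $o$, and satisfies $t\circ T\le\mu R\delta^2/100$. Iteration \eqref{alg} becomes $x_{k+1}=S_\alpha(x_k)$.

The Christoffel symbols are uniformly bounded on $B$. Hence the point at fraction $1-\alpha$ of the segment from $a_k$ to $\mathcal Ra_k$ is within $O(\vartheta^2)$ of $a_{k+1}$. Since $\dd(T(a_k),\mathcal Ra_k)\le\eps$, it follows that $\dd(S_\alpha(a_k),a_{k+1})\le\eps+O(\vartheta^2)$. By (F1), $S_\alpha$ is nonexpansive. Thus
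\[
\dd(x_k,a_k)\le n\big(\eps+O(\vartheta^2)\big)=O\big((\log n)^2/n\big)\qquad(k\le n).
\]
Together with $r_T(a_k)\le\eps+O(\vartheta)$, this proves the first inequality. By \eqref{lip} and Lemma \ref{lem:circ},
\[
r_T(\bar x_n)\ge t(\bar x_n)-t(T(\bar x_n))\ge\frac{\mu R\delta^2}{100}-O\Big(\frac{(\log n)^2}n\Big),
\]
which proves the second. \done

\section*{Proof of Theorem \ref{thm:rigid}}

Let $m:=\dim M$, and let $\mathrm{Rm}$ be the curvature tensor. There are a point $o$ and an orthonormal basis $e_1,\ldots,e_m$ of $T_oM$ such that
\begin{equation}\label{codazzi}
\langle\mathrm{Rm}(e_2,e_1)e_m,e_1\rangle\ne0.
\end{equation}
Otherwise, for each unit vector $e$, the operator $\mathrm{Rm}(\cdot,e)e$ would be scalar on $e^\perp$. All planes at a point would then have the same curvature, and Schur's lemma would make the curvature constant. The same curvature component obstructs geodesics in the boundaries of convex sets in \cite[Key lemma 2.1]{lp}. Here we use it to construct convex level sets whose null directions bend.

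\medskip
{\em Step 1: two auxiliary functions.}
Take normal coordinates $(x_1,\ldots,x_m)$ for this basis, and assume first that the metric is analytic. For a function $f$ with $\partial_mf\ne0$, the fields $X_i:=\partial_i-(\partial_if/\partial_mf)\partial_m$, $i<m$, span $\ker df$. Consider the equation
\[
\det\big(\Hess f(X_i,X_j)\big)_{i,j<m}=0
\]
with the data $f=x_m+\frac12\sum_{1<i<m}x_i^2$ and $\partial_1f=0$ on $\{x_1=0\}$. The derivative $\partial_1^2f$ occurs only in the $(1,1)$ entry, whose cofactor at $o$ is $1$. The Cauchy--Kovalevskaya theorem therefore gives an analytic solution near $o$. It satisfies
\[
f(o)=0,\qquad\nabla f(o)=e_m,\qquad\Hess f(o)=\operatorname{diag}(0,1,\ldots,1,0).
\]
Near $o$, the restriction of $\Hess f$ to $\ker df$ has $m-2$ positive eigenvalues and determinant zero. Its kernel is spanned by a smooth field $E$ with $E(o)=e_1$.

Differentiate the identities $\Hess f(E,E)=0$ and $\Hess f(X_2,E)=0$ along $X_2$ and $E$, respectively. At $o$, the Ricci identity gives
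\[
\langle\mathrm{Rm}(e_2,e_1)e_m,e_1\rangle=(\nabla_{X_2}\Hess f)(E,E)-(\nabla_E\Hess f)(X_2,E)=\langle e_2,\nabla_EE\rangle.
\]
By \eqref{codazzi}, this is nonzero. Let $\psi$ solve $d\psi(E)=0$ and equal a constant multiple of $x_2$ on $\{x_1=0\}$. Since $\Hess\psi(E,E)=-d\psi(\nabla_EE)$, we can choose the multiple so that $\Hess\psi(e_1,e_1)=4$ at $o$.

Write a unit vector as $\xi=aE+X+b\,\partial_m$, with $X$ in the span of $X_2,\ldots,X_{m-1}$. Near $o$, we have $b=O(|df(\xi)|)$, $\Hess f(\xi,\xi)\ge\frac12\|X\|^2-O(|b|)$, and $d\psi(\xi)^2=O(\|X\|^2+b^2)$. Hence there are constants $c_0,C_0>0$ such that, on a small ball $B=B(o,R)$,
\begin{equation}\label{degenerate}
\Hess f(\xi,\xi)\ge c_0\,d\psi(\xi)^2-C_0|df(\xi)|-\iota,\qquad|\Hess f(E,E)|\le\iota,
\end{equation}
with $\iota=0$.

If the metric is only smooth, perform this construction for its Taylor polynomial of degree $j\ge4$ at $o$. The two metrics have the same curvature at $o$, and their Christoffel symbols differ by $O(R^j)$ on $B$. Thus \eqref{degenerate} holds for the original metric with $\iota=O(R^j)$. The relations $df(E)=d\psi(E)=0$ and the value of $\Hess\psi(e_1,e_1)$ at $o$ are unaffected. From now on, constants may depend on $M$ and $j$.

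\medskip
{\em Step 2: application of Lemmas \ref{lem:flow} and \ref{lem:rise}.}
Let $R$ and $\theta$ be small, with $\iota=O(\theta R)$. Define
\[
F:=f+\frac\theta2\dd(o,\cdot)^2,\qquad Y:=\nabla F,\qquad u:=F-\theta\psi,\qquad N:=\frac{2c_0}{\theta^2}.
\]
Then $u(o)=0$. On $B$, we have $\|du\|\le2$, $du(Y)\ge1/2$, and $\|\nabla Y\|\le\Lambda$, with $\Lambda\ge1$ independent of $R$ and $\theta$. For a unit vector $\xi$, put $\zeta:=dF(\xi)=df(\xi)+O(\theta R)$. By \eqref{degenerate} and (F2),
\begin{align*}
\langle\nabla_\xi Y,\xi\rangle&\ge c_0\,d\psi(\xi)^2-C_0|\zeta|+\theta-O(\theta R),\\
N\,du(\xi)\langle Y,\xi\rangle&=N\zeta\big(\zeta-\theta\,d\psi(\xi)\big)\ge\frac{c_0}{\theta^2}\zeta^2-c_0\,d\psi(\xi)^2.
\end{align*}
The sum is at least $\theta-O(\theta R)-C_0^2\theta^2/(4c_0)\ge0$. This verifies \eqref{mono}.

Next, put $v:=u+\theta\,\dd(o,\cdot)^2=f+\frac32\theta\,\dd(o,\cdot)^2-\theta\psi$. Since $dv(E)=O(\theta R)$, at each point of $B$ there is $\xi=E+O(\theta R)\partial_m$ with $dv(\xi)=0$. For this vector,
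\[
\Hess v(\xi,\xi)=3\theta-4\theta+O(\theta R)<0.
\]
Along the positive $x_m$-axis in $B$, the function $u$ has slope at least $1/2$. So there is $z\in B(o,R/2)$ with $u(z)=\theta R^2/2$. By Lemma \ref{lem:rise}, $z\in\conv(B\cap\{u\le0\})$.

\medskip
{\em Step 3: choice of parameters.}
Let $L:=\log(8\Lambda/\eps)$ and $\theta:=c_0R^2/(2L)$, so that $L/N=\theta R^2/4$. Provided that $2R\le D$, Lemma \ref{lem:flow} gives
\[
\oc_M(\eps)\ge r_T(z)\ge\frac{\theta R^2}8=\frac{c_0R^4}{16L}.
\]
In the analytic case, fix a small $R$. In the smooth case, take $R:=L^{-1/(j-3)}$. Then $R^j=2\theta R/c_0$, so the requirement $\iota=O(\theta R)$ holds. The lower bound is a positive multiple of $L^{-1-4/(j-3)}$, and we choose $j$ with $1+4/(j-3)\le s$. \done

\end{document}
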